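# Frequent Sets under a CPU Constraint: Sublinear Mining and Overload Detection from a Support Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream miners commonly use two thresholds: itemsets of support at least $\sigma$ must be reported, and itemsets of support below $\gamma<\sigma$ may be discarded. Their CPU cost follows the number of itemsets that reach $\gamma$. We show that the gap between the thresholds lowers this cost by a power. Let $\rho=\log\sigma/\log\gamma<1$, and let $N$ be the number of closed itemsets of support at least $\gamma$. On every database, a randomized algorithm lists itemsets of support at least $\gamma$ that, with high probability, include a superset of every itemset of support at least $\sigma$. Its expected time is $N^{\rho}$ times a fixed polynomial in the input size and $1/\log(\sigma/\gamma)$. The exponent is optimal for this task for all fixed thresholds. As a consequence, overload can be detected without being incurred: time $C^{\rho}$, up to such a polynomial, suffices to distinguish "at most $C$ itemsets reach $\gamma$" from "at least $2C$ itemsets reach $\sigma$". Without a gap no exponent below 1 is possible, assuming the randomized Strong Exponential Time Hypothesis. For $\sigma\le 1/2$ the algorithms extend to time-based sliding windows, where the mining time does not depend on the arrival rate.

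## 1 Introduction

A system that mines a data stream has a fixed amount of CPU time in which to produce each answer. In frequent set mining, two things can exhaust it: too many transactions, and too many itemsets. Random sampling deals with the first. It does little for the second, because a faithful sample has about as many frequent itemsets as the data.

Dang et al. (2007) studied this situation for a time-based sliding window. Their miner tracks the itemsets whose support exceeds a significance threshold $\gamma$, set below the minimum support $\sigma$, and it sheds transactions when overloaded. To detect overload cheaply, they estimate the workload from the maximal frequent itemsets (MFIs), which they expect to be few. There is no worst-case guarantee behind this step. The MFIs can be almost as numerous as all frequent itemsets, and deciding whether a list of them is complete is NP-hard (Boros et al. 2003). The underlying goal is older. Geerts et al. (2001) described it as being "to predict a combinatorial explosion without suffering from it".

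The standard worst-case guarantee is that of enumeration. One can list frequent itemsets, or closed ones (Uno et al. 2004), in polynomial time each, and stop when there are too many. Learning in this way that the count exceeds $C$ takes about $C$ steps in the worst case, which is the very cost to be avoided.

This paper shows that the two thresholds already present in such miners are enough to do polynomially better. Put $\rho=\log\sigma/\log\gamma$. For $\sigma=0.01$ and $\gamma=0.001$, one of the settings of Dang et al., $\rho=2/3$. Omitting polynomial factors, we prove the following.

- **Mining.** With high probability, all $\sigma$-frequent itemsets can be covered by $\gamma$-frequent ones in expected time $N^{\rho}$, where $N$ counts the closed $\gamma$-frequent itemsets (Theorem 1). No assumption is made on the data.
- **Overload detection.** With high probability, the cases "at most $C$ itemsets are $\gamma$-frequent" and "at least $2C$ are $\sigma$-frequent" can be distinguished in time $C^{\rho}$ (Theorem 2).
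- **Extensions.** For $\sigma\le1/2$, both results hold on a sliding window at any arrival rate (Theorem 3). For fixed thresholds and a stored database, mining can be made error-free at an arbitrarily small cost in the exponent (Theorem 4).
- **Limits.** The exponent $\rho$ is optimal for mining (Theorem 5). For overload detection without a gap, no exponent below 1 is possible under the randomized Strong Exponential Time Hypothesis, SETH (Theorem 6).

To our knowledge, these are the first worst-case bounds for either task that are sublinear by a power in the number of itemsets. The algorithm grows the random intersection trees of Shah & Meinshausen (2014). Our contribution is to stop each branch at its first $\gamma$-frequent node and to prove that the resulting tree is small on every database.

Section 2 states the two problems. Section 3 treats workload estimation and load shedding, then gives the algorithm and its analysis. Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

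## 2 Problem Definition

A stream consists of transactions, each a set of at most $m$ items from a set $I$. Time is divided into slots, and the *window* holds the transactions of the last $k$ slots. Most of our analysis concerns a fixed database $D=(t_1,\dots,t_n)$, which may be a window or a sample of one. Let $d$ be the number of distinct items in $D$, where $1\le d\le nm$.

The support $supp(X)$ of an itemset $X$ is the fraction of transactions that contain it. For $0<\tau\le1$, $X$ is *$\tau$-frequent* if $supp(X)\ge\tau$. An itemset is *closed* if it is the intersection of one or more transactions. If $supp(X)>0$, the *closure* of $X$ is the intersection of all transactions containing $X$. It has the same support as $X$ and lies in every closed superset of $X$.

Let $F_\tau$ be the number of $\tau$-frequent itemsets, including the empty one, and let $N_\tau$ be the number of those that are closed. Then

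$$1\le N_\tau\le F_\tau\le n2^m. \tag{1}$$

The *load* $L_\tau=\sum_{X:\,supp(X)\ge\tau}supp(X)$ is the average number of $\tau$-frequent itemsets in a transaction. This is the quantity that Dang et al. set out to estimate.

We are given thresholds $0<\gamma<\sigma\le1$, and we write

$$\rho=\frac{\ln(1/\sigma)}{\ln(1/\gamma)},\qquad \Lambda=\max\Big\{1,\frac{2}{\ln(\sigma/\gamma)}\Big\}.$$

A *$(\sigma,\gamma)$-cover* is a list of $\gamma$-frequent itemsets such that every $\sigma$-frequent itemset is a subset of a member. The subsets of the members thus include all $\sigma$-frequent itemsets and only $\gamma$-frequent ones. Members can be enlarged greedily to maximal $\gamma$-frequent itemsets if desired.

The *mining problem* is to find a $(\sigma,\gamma)$-cover. In the *overload problem* we are also given $C\ge1$. We must answer "within capacity" if $F_\gamma\le C$ and "overload" if $F_\sigma\ge2C$. In all other cases either answer is allowed.

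Throughout, $\eta,\delta\in(0,1)$ denote an accuracy and a failure probability. The notation $O^*(\cdot)$ hides a polynomial in $n,m,\Lambda,1/\eta,1/\delta$ whose degree is an absolute constant. Arithmetic operations and random draws have unit cost.

## 3 Frequent Sets in Sublinear Time

### 3.1 Workload Estimation from a Cover

Once a cover is known, estimating the workload means measuring a union of power sets. This must take time linear in the length of the cover, since even inspecting all pairs of members could cancel our saving. We use a version of the coverage method of Karp et al. (1989).

**Lemma 1** *Let $Z_1,\dots,Z_T$ be distinct itemsets of positive support, and let $U$ be the family of all their subsets. Let $w:U\to[0,1]$ be computable in time $O^*(1)$. In expected time $O^*(T)$ one can compute estimates of $|U|$ and of $\sum_{X\in U}w(X)$ that, with probability at least $1-\delta$, both have error at most $\eta|U|$.*

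*Proof.* Let $S=\sum_i2^{|Z_i|}$. A trial draws a pair $(i,X)$ uniformly from the $S$ pairs with $X\subseteq Z_i$. It then inspects the indices $1,\dots,T$ in a fresh random order, generated as needed, until it meets some $j$ with $X\subseteq Z_j$. The trial succeeds if $j=i$.

Suppose that $X$ lies in $c$ members. It is drawn with probability $c/S$. The trial then succeeds with probability $1/c$ and makes $(T+1)/(c+1)\le T/c$ inspections on average. So a trial succeeds with probability $p=|U|/S$, a successful trial gives a uniform element of $U$, and a trial makes at most $Tp$ inspections on average.

Run trials until $r=\lceil17/(\delta\eta^2)\rceil$ have succeeded, and let $Y$ be the number of trials. Then $Y$ has mean $r/p$ and variance at most $r/p^2$. By Wald's identity, the expected number of inspections is at most $rT$.

Let $\bar w$ be the average of $w$ over the $r$ successes. By Chebyshev's inequality, except with probability $17/(r\eta^2)\le\delta$, we have $|Yp/r-1|\le\eta/4$ and $\bar w$ is within $\eta/2$ of the mean of $w$ on $U$. In that case $rS/Y$ is within $\eta|U|/3$ of $|U|$, and $\bar w\,rS/Y$ is within $\eta|U|$ of the weighted sum. □

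### 3.2 Shedding Load by Sampling

On a stream we mine a sample of the window. It must be accurate enough to preserve the exponent $\rho$. Assume $\sigma\le1/2$ and put

$$u=1+m\ln(|I|+1),\qquad \beta=\min\Big\{\frac\eta2,\frac1{2\Lambda},\frac1{6u}\Big\},\qquad n_0=\Big\lceil\frac{12\,(u+\ln(2/\delta))}{\beta^2\gamma}\Big\rceil .$$

Each slot keeps its number of arrivals and $n_0$ independent reservoirs of size one. A reservoir takes the $i$th arrival of its slot with probability $1/i$. Its next replacement time can be drawn in advance (Vitter 1985), so a transaction that no reservoir takes is counted and dropped unread. Of $a\ge1$ arrivals in a slot, at most $n_0(1+\ln a)$ are read on average. Expired slots are deleted.

To form the $j$th sample transaction, choose a slot in proportion to its number of arrivals and take its $j$th reservoir. For a nonempty window this gives $n_0$ independent uniform draws. Let $\sigma'=\sigma e^{-\beta}$ and $\gamma'=\gamma e^{\beta}$, and let $\rho'$ and $\Lambda'$ be the corresponding parameters.

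**Lemma 2** *We have $\gamma'<\sigma'$ and $\Lambda'\le2\Lambda$. With probability at least $1-\delta$:*

1. *every $(\sigma',\gamma')$-cover of the sample is a $(\sigma,\gamma)$-cover of the window;*
2. *the sample gives the support of every $\gamma$-frequent itemset of the window with relative error at most $\eta/4$;*
3. *the number $N'$ of closed $\gamma'$-frequent itemsets of the sample satisfies $(N')^{\rho'}\le eN_\gamma^{\rho}$, where $N_\gamma$ refers to the window.*

*Proof.* Since $2\beta\le1/\Lambda\le\frac12\ln(\sigma/\gamma)$, we have $\ln(\sigma'/\gamma')\ge\frac12\ln(\sigma/\gamma)$. This gives the first assertion.

At most $e^u$ itemsets have positive support. By the Chernoff bound, the sample support of any one of them differs from its window support by more than $\frac\beta2\max\{supp(X),\gamma\}$ with probability at most $2e^{-\beta^2\gamma n_0/12}\le\delta e^{-u}$. Assume that no such deviation occurs.

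Then every $\sigma$-frequent itemset of the window is $\sigma'$-frequent in the sample, because $1-\beta/2\ge e^{-\beta}$. Every $\gamma'$-frequent itemset of the sample is $\gamma$-frequent in the window, because $1+\beta/2<e^\beta$. This proves part 1. Part 2 holds because $\beta/2\le\eta/4$.

An itemset that is closed in the sample is closed in the window, so $N'\le N_\gamma\le e^u$. Write $a=\ln(1/\sigma)$ and $b=\ln(1/\gamma)$, so that $\ln2\le a<b$. As $\beta\le1/6$,

$$\rho'-\rho=\frac{a+\beta}{b-\beta}-\frac ab=\frac{\beta(a+b)}{b(b-\beta)}\le4\beta\le\frac1u .$$

Part 3 follows. □

### 3.3 The Algorithm

The algorithm starts from the set of all items and shrinks it by intersecting with random transactions. Each node of the search has $1/\sigma$ children on average. A $\sigma$-frequent itemset in a node therefore passes to at least one child on average, while an itemset of support below $\gamma$ passes to fewer than $\gamma/\sigma$. A branch ends as soon as its itemset is $\gamma$-frequent.

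If $\sigma<1/n$, the transactions themselves form a cover. We therefore assume $\sigma\ge1/n$.

**Algorithm 1.** Find a cover of the frequent sets.

**Input:** a database $D$, thresholds $\gamma<\sigma$, and a failure probability $\delta$.
**Output:** a list of $\gamma$-frequent itemsets.

```
 1: h = ⌈Λ ln(2Λ d n 2^m)⌉;  R = ⌈2(h+1) ln(n 2^m / δ)⌉
 2: repeat R times: Expand(set of all items of D, 0)
 3: return the list, with duplicates removed

 4: procedure Expand(Y, j)
 5:   for i = 1, ..., n, independently with probability 1/(σn), do
 6:     Z = Y ∩ t_i
 7:     if supp(Z) ≥ γ then add Z to the list
 8:     else if j + 1 < h then Expand(Z, j + 1)
 9:   end for
```

### 3.4 Error and Cost Analysis

Write $B=dN_\gamma$, and call an itemset *rare* if its support is below $\gamma$. The first lemma gives a small family that accounts for all rare intersections. The algorithm never computes this family.

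**Lemma 3** *There is a family $\mathcal W$ of at most $B$ rare itemsets such that every rare closed itemset contains a member of $\mathcal W$.*

*Proof.* Let $\mathcal W$ consist of the rare itemsets $Y\cup\{a\}$ in which $Y$ is closed and $\gamma$-frequent and $a$ is an item of $D$.

Let $Z$ be rare and closed. It contains the closure of the empty set, which has support 1. So we may choose $Y$ maximal among the closed $\gamma$-frequent subsets of $Z$. As $Z$ is rare, there is an item $a\in Z\setminus Y$. If $Y\cup\{a\}$ were $\gamma$-frequent, its closure would be a larger closed $\gamma$-frequent subset of $Z$. Hence $Y\cup\{a\}\in\mathcal W$. □

Consider one repetition of line 2. Define its *full tree* by letting every node, rare or not and at any depth, draw children as in line 5. A node at depth $j\ge1$ is a sequence $(i_1,\dots,i_j)$, labelled $t_{i_1}\cap\dots\cap t_{i_j}$. Labels shrink along each path. The algorithm therefore expands exactly the root and the rare nodes at depths $1,\dots,h-1$.

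**Lemma 4** *For $j\ge1$, the expected number of rare nodes at depth $j$ of the full tree is at most $\min\{B^{\rho},\,B(\gamma/\sigma)^j\}$.*

*Proof.* Each sequence of length $j$ is present with probability $(\sigma n)^{-j}$. So the expectation equals $\sigma^{-j}P_j$, where $P_j$ is the probability that $j$ independent uniform transactions have a rare intersection.

Such an intersection is closed. By Lemma 3, some member of $\mathcal W$ then lies in all $j$ transactions. Hence $P_j\le B\gamma^j$, which gives the second bound. For the first, use $0\le\rho<1$ and $\gamma^\rho=\sigma$:

$$P_j\le\min\{1,B\gamma^j\}\le(B\gamma^j)^{\rho}=B^{\rho}\sigma^j. \qquad □$$

**Lemma 5** *Let $X$ be $\sigma$-frequent. One repetition of line 2 adds a superset of $X$ to the list with probability at least $1/(2(h+1))$.*

*Proof.* Let $q_j$ be the probability that the full tree has a node at depth $j$ whose label contains $X$. Then $q_0=1$. At least $\sigma n$ transactions contain $X$, and distinct subtrees are independent, so

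$$q_{j+1}\ge1-\Big(1-\frac{q_j}{\sigma n}\Big)^{\sigma n}\ge1-e^{-q_j}\ge\frac{q_j}{1+q_j}.$$

Thus $1/q_{j+1}\le1/q_j+1$, and $q_h\ge1/(h+1)$.

By (1) and the choice of $h$, we have $e^{h/\Lambda}\ge2\Lambda B$. Also $e^{h/\Lambda}\ge1+h/\Lambda\ge(h+1)/\Lambda$. By Lemma 4, a rare node exists at depth $h$ with probability at most

$$B(\gamma/\sigma)^h\le Be^{-2h/\Lambda}\le\frac1{2(h+1)}.$$

So with probability at least $1/(2(h+1))$, some node at depth $h$ contains $X$ and is $\gamma$-frequent. On the path to that node, take the first $\gamma$-frequent node after the root. Its label contains $X$ and is added to the list. □

**Theorem 1** *On every database, Algorithm 1 outputs only $\gamma$-frequent itemsets, and its output is a $(\sigma,\gamma)$-cover with probability at least $1-\delta$. The expected length of the output is at most $Rh(dN_\gamma)^{\rho}/\sigma$. The expected running time is*

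$$O\big(nm\,Rh\,(dN_\gamma)^{\rho}/\sigma\big)=O^*(N_\gamma^{\rho}).$$

*Proof.* Line 7 ensures the first claim. By Lemma 5, a fixed $\sigma$-frequent itemset is missed by all repetitions with probability at most $e^{-R/(2(h+1))}\le\delta/(n2^m)$. A union bound using (1) gives the second claim.

By Lemma 4, one repetition expands at most $hB^\rho$ nodes in expectation, including the root. An expanded node spends $O(n)$ time drawing its children and has $1/\sigma$ children in expectation. Each child costs $O(nm)$ time and adds at most one itemset to the list. □

In particular, by (1), the worst-case dependence on the transaction length is $2^{\rho m}$, where tracking every subset of a transaction costs $2^m$. The list can also be made to reflect the supports of the itemsets it covers.

**Corollary 1** *In expected time $O^*(N_\gamma^\rho)$ one can compute a list in which, with probability at least $1-\delta$, every $\sigma$-frequent $X$ has a superset of support at least $(\gamma/\sigma)\,supp(X)$.*

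*Proof.* For each multiple $\tau$ of $1/n$ in $[\sigma,1]$, run Algorithm 1 with thresholds $(\tau,\tau\gamma/\sigma)$ and failure probability $\delta/n$. The value of $\Lambda$ is unchanged, and $N_{\tau\gamma/\sigma}\le N_\gamma$. The exponent is $\ln(1/\tau)/(\ln(1/\tau)+\ln(\sigma/\gamma))\le\rho$. The run with $\tau=supp(X)$ supplies the superset of $X$. □

**Theorem 2** *(a) In expected time $O^*(N_\gamma^\rho)$ one can compute $\hat F$ and $\hat L$ such that, with probability at least $1-\delta$,*

$$(1-\eta)F_\sigma\le\hat F\le(1+\eta)F_\gamma,\qquad(1-\eta)L_\sigma\le\hat L\le(1+\eta)L_\gamma. \tag{2}$$

*(b) The overload problem can be solved with error probability at most $\delta$ in worst-case time $O^*(C^\rho)$.*

*Proof.* (a) Compute a cover by Theorem 1, and apply Lemma 1 with $w=supp$ and accuracy $\eta/n$. Give each step failure probability $\delta/2$. The family $U$ lies between the $\sigma$-frequent and the $\gamma$-frequent itemsets. Each of its elements has support at least $1/n$, so both estimates have relative error at most $\eta$.

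(b) Run (a) with $\eta=1/5$ and failure probability $\delta/2$. Let $E=O^*(C^\rho)$ be the bound on its expected time with $C$ in place of $N_\gamma$. Stop after $2E/\delta$ steps. Answer "overload" if the run was stopped or if $\hat F>1.5C$, and "within capacity" otherwise.

Suppose $F_\gamma\le C$. Then $N_\gamma\le C$, so by Markov's inequality the run is stopped with probability at most $\delta/2$. Moreover, (2) gives $\hat F\le1.2C$. Suppose instead that $F_\sigma\ge2C$. Stopping then gives the right answer, and (2) gives $\hat F\ge1.6C$. □

The test also locates the lowest threshold that a given capacity can afford. Equivalently, it approximates the support of the $C$th most frequent itemset without generating $C$ itemsets.

**Corollary 2** *Fix $\rho\in(0,1)$. In time $C^\rho\cdot\mathrm{poly}(n,m,1/\delta)$ one can compute $\tau\ge0$ such that, with probability at least $1-\delta$, $F_\tau>C$ unless $\tau=0$, and fewer than $2C$ itemsets have support above $(\tau+1/n)^\rho$.*

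*Proof.* Run Theorem 2(b) with $\gamma=i/n$, $\sigma=\gamma^\rho$ and failure probability $\delta/n$, for $i=1,\dots,n-1$. In every run $\Lambda=O(n)$. Let $\tau$ be the largest $\gamma$ that gives "overload", or 0 if there is none. That answer implies $F_\tau>C$. The answer at $\gamma=\tau+1/n$ implies the second claim, which is vacuous if $\tau+1/n=1$. □

We now return to the stream.

**Theorem 3** *Let $\sigma\le1/2$, and let the stream be independent of the random choices of the algorithm. There is a quantity $Q$, polynomial in $k,m,\log|I|,1/\gamma,\Lambda,1/\eta,1/\delta$ and independent of the arrival rate, with the following property. At any given request on a nonempty window, with probability at least $1-\delta$, the stored samples yield a $(\sigma,\gamma)$-cover of the window and estimates satisfying (2) within $QN_\gamma^\rho$ steps. The overload problem for the window is solved, with error probability at most $\delta$, within $QC^\rho$ steps.*

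*Proof.* Draw the sample of Section 3.2 and run Algorithm 1 on it with thresholds $(\sigma',\gamma')$. Then apply Lemma 1 with accuracy $\eta/(2n_0)$, taking $w$ to be the sample support. Give each of the three steps failure probability $\delta/4$.

By Lemma 2, the list is a cover of the window. The estimate of $|U|$ has relative error at most $\eta/2$. The estimate of the total window support of $U$ is within factors $(1\pm\eta/2)(1\pm\eta/4)$ of the truth. This gives (2).

Given a sample satisfying Lemma 2, the expected time is $N_\gamma^\rho$ times a polynomial in the stated parameters. By Markov's inequality, the time exceeds $4/\delta$ times this bound with probability at most $\delta/4$. The overload test follows by stopping the run as in Theorem 2(b). □

Thus a budget of $T$ steps per request suffices for windows with up to $(T/Q)^{1/\rho}$ closed $\gamma$-frequent itemsets.

Algorithm 1 may miss a frequent itemset. For fixed thresholds and a stored database, this possibility can be removed.

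**Theorem 4** *Fix $0<\gamma<\sigma<1$ and $\theta>0$. There is a randomized algorithm whose output is always a $(\sigma,\gamma)$-cover and whose expected time is $N_\gamma^{\rho+\theta}(nm)^{c}$, where $c$ depends only on $\sigma,\gamma,\theta$.*

*Proof.* Choose $\gamma<\sigma_1<\sigma_2<\sigma$ with $\rho_1=\ln\sigma_1/\ln\gamma\le\rho+\theta$. Put

$$b=\Big\lceil\frac{2\ln n}{\ln(\sigma_2/\sigma_1)}\Big\rceil,\qquad v=\Big\lceil\frac b{\sigma-\sigma_2}\Big\rceil .$$

We may assume $1\le v<n$. Otherwise $n$ is bounded, and we try all intersections of transactions.

A uniform $b$-subset of $\{1,\dots,v\}$ lies inside a fixed set of size $\lceil\sigma v\rceil$ with probability at least $(\sigma-b/v)^b\ge\sigma_2^b$. There are at most $2^v$ such sets. The greedy method therefore finds at most $\lceil v\sigma_2^{-b}\rceil$ subsets of size $b$ such that every set of size at least $\sigma v$ contains one. This takes time $2^{O(v)}$, which is polynomial in $n$.

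Arrange $n$ positions in a circle, and copy this family onto each of the $n$ arcs of length $v$. Call the result $\mathcal T$. Then

$$|\mathcal T|\le n(v+1)\sigma_2^{-b}\le n^2\sigma_2^{-b}\le\sigma_1^{-b}.$$

By averaging, any set of at least $\sigma n$ positions has at least $\sigma v$ positions in some arc. It therefore contains a member of $\mathcal T$.

Grow a single tree with no depth limit. To expand a node, assign the transactions to the positions by a fresh uniform bijection. Create one child for each member of $\mathcal T$, by intersecting the label with the corresponding $b$ transactions. As before, list the $\gamma$-frequent children and expand the rare ones. Every $\sigma$-frequent subset of an expanded node passes to some child. So whenever the tree is finite, the list is a cover.

Each child uses a uniform $b$-subset of the transactions. All of these contain a given rare itemset with probability at most $\gamma^b$. As in Lemma 4, the expected number of expanded nodes is at most

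$$\sum_{j\ge0}\sigma_1^{-bj}\min\{1,B\gamma^{bj}\}\le B^{\rho_1}\Big(\frac1{1-\sigma_1}+\frac1{1-\gamma/\sigma_1}\Big).$$

Here we summed two geometric series, on either side of $bj=\ln B/\ln(1/\gamma)$. Each expansion costs $O(nm\,\sigma_1^{-b})$, which is polynomial in $nm$. □

## 4 Lower Bounds

### 4.1 The exponent for mining

The exponent in Theorem 1 cannot be improved, even if the polynomial factor may have arbitrary degree. The proof uses independent items.

**Theorem 5** *Fix $0<\gamma<\sigma<1$, $0<\kappa\le\rho$ and $c>0$. There are arbitrarily large databases in which every $(\sigma,\gamma)$-cover has more than $(nm)^cF_\gamma^{\rho-\kappa}$ members, and hence more than $(nm)^cN_\gamma^{\rho-\kappa}$.*

*Proof.* Fix an integer $K>(2c+2)/\kappa$, and put $\pi=\gamma^{1/K}$ and $s=\lceil\rho K\rceil-1$. Then $\pi^s>\sigma$ and $\pi^{K+1}<\gamma$.

Take $d$ items, and put each item in each transaction independently with probability $\pi$. By Hoeffding's inequality and a union bound, some such database with $n=O(\log d)$ has every itemset of size $s$ $\sigma$-frequent and every itemset of size $K+1$ rare.

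In this database $F_\gamma\le(d+1)^K$. A member of a cover has at most $K$ items and hence at most $2^K$ subsets. So a cover has at least $\binom ds2^{-K}=\Omega(d^{\rho K-1})$ members. On the other hand, $n,m\le d$ for large $d$, and

$$(nm)^cF_\gamma^{\rho-\kappa}=O\big(d^{2c+(\rho-\kappa)K}\big)=o\big(d^{\rho K-1}\big). \qquad □$$

The maximal $\gamma$-frequent itemsets form a cover for every $\sigma>\gamma$. Taking $\sigma$ close to $\gamma$ shows that their number can exceed $F_\gamma^{1-\kappa}$ for any fixed $\kappa>0$. Theorem 1 shows that a small part of them nevertheless covers everything at a higher threshold.

### 4.2 Overload detection without a gap

In the *$\ell$-set intersection problem*, the input is $n$ subsets of an $n$-element universe, and OPT is the largest size of an intersection of $\ell$ of them. Bukh et al. (2021) prove that, under randomized SETH, OPT cannot be approximated within any computable factor $f(\ell)$ in time $n^{\ell-\epsilon}$, for any $\epsilon>0$. We use only the following consequence.

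> Under randomized SETH, there are no constants $g,\epsilon>0$ such that, for all sufficiently large fixed $\ell$, a randomized algorithm approximates OPT within a factor $g$ in time $O(n^{(1-\epsilon)\ell})$.

**Theorem 6** *Assume randomized SETH, and let $0<\kappa<1$. No randomized algorithm, given a database, a threshold $\sigma$ and a number $C$, distinguishes $F_\sigma\le C$ from $F_\sigma\ge2C$ with success probability $2/3$ in time $C^{1-\kappa}\,\mathrm{poly}(n,m)$.*

*Proof.* Suppose that such an algorithm exists. Given an instance of $\ell$-set intersection, put

$$g=\frac{4e\cdot4^{1/\kappa}}\kappa,\qquad z=\ell\log_2n,\qquad C=2^{(1+\kappa)z},\qquad\sigma=\frac\ell n .$$

For $s\in\{1,\dots,n\}$, we distinguish $\mathrm{OPT}\ge s$ from $\mathrm{OPT}<s/g$ as follows. Replace each element of the universe by an independent Poisson number of items, with mean $(1+3\kappa)z/s$. Each new item belongs to the same sets as its element. Regard the $n$ sets as transactions. With probability $1-o(1)$ there are at most $8nz$ items, and we abandon the attempt otherwise. An itemset is $\sigma$-frequent exactly when it lies in some $\ell$ transactions.

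Suppose $\mathrm{OPT}\ge s$. The number of items common to the best $\ell$ sets is Poisson with mean at least $(1+3\kappa)z$. With probability $1-o(1)$ it is at least $(1+2\kappa)z$. Then $F_\sigma\ge2^{(1+2\kappa)z}\ge2C$ for large $n$.

Suppose $\mathrm{OPT}<s/g$. The number of items common to any $\ell$ given sets is Poisson with mean at most $4z/g$. A Poisson variable of mean $\mu$ is at least $x>\mu$ with probability at most $(e\mu/x)^x$. So this number reaches $\kappa z$ with probability at most

$$\big(4e/(g\kappa)\big)^{\kappa z}=4^{-z}.$$

There are at most $2^z$ choices of $\ell$ sets. With probability $1-o(1)$, all their intersections have fewer than $\kappa z$ items, and then $F_\sigma\le2^z2^{\kappa z}=C$.

Run the assumed algorithm on $O(\log n)$ independent databases for each $s$, and take majorities. With high probability, the largest $s$ reported as having $F_\sigma\ge2C$ (or 0 if there is none) lies between OPT and $g\cdot\mathrm{OPT}$. The total time is $O(n^{(1-\kappa^2)\ell+c})$ for a constant $c$ independent of $\ell$. For large $\ell$ this contradicts the quoted result. □

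## 5 Related Work

Counting frequent itemsets is #P-hard (Gunopulos et al. 2003), and several papers have looked for estimates. Geerts et al. (2001) bound the number of candidates at later levels of a levelwise search from the levels already computed. Boley & Grosskreutz (2008) give hardness results for polynomial-time approximation and a Markov chain estimator, which can mix slowly. Kutzkov & Pagh (2014) estimate the number of frequent itemsets of a fixed size by consistent sampling, at a cost governed by the number of subsets of each transaction. Dang et al. (2007) use the MFIs already found by the miner. None of these gives a worst-case bound of the form $C^{1-\kappa}$ times a polynomial. Theorem 6, whose main ingredient is due to Bukh et al. (2021), indicates that no method working at a single exact threshold can.

Among exact miners, LCM (Uno et al. 2004) runs in time linear in the number of closed frequent itemsets. It finds a cover in time $O^*(N_\sigma)$. This is as good as Theorem 1 when $N_\sigma\le N_\gamma^\rho$, and running the two in parallel gives the better bound. Covers have been studied as summaries by Afrati et al. (2004) and Xin et al. (2005), whose aim is a small summary of a mined collection. The lists in Corollary 1 are representative sets in the sense of Xin et al. We bound their size and construction time, but we do not claim that they are close to the smallest on each database. The family in Lemma 3 is a closed-set version of the negative border (Mannila & Toivonen 1997). Mining a sample at adjusted thresholds goes back to Toivonen (1996).

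The closest algorithm to ours is that of Shah & Meinshausen (2014). They introduced trees of random intersections for finding interactions in classification, and analysed the survival of a target pattern as a branching process. They also stop branches early, using prevalence in a second class. Their cost bound depends on how often other items occur together with the target. Lemma 4 needs no such condition, and Theorem 1 covers all frequent itemsets at once. Random intersections also appear in direct pattern sampling (Boley et al. 2011).

The form of $\rho$ is familiar from locality-sensitive hashing (Indyk & Motwani 1998). Christiani & Pagh (2017) obtain it for set similarity search from a critical branching process, and Lemmas 4 and 5 parallel their analysis. Here the family $\mathcal W$, which is never constructed, plays the part of their dissimilar data sets. The covering family in Theorem 4 is a Turán system. Ahle (2017) used such systems to remove false negatives from similarity search.

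## 6 Conclusions

A gap between two support thresholds lets a miner cover all frequent itemsets, and detect that there are too many, in time sublinear by a power in the number of itemsets at the lower threshold. The exponent $\log\sigma/\log\gamma$ is optimal for covering. Under randomized SETH, overload detection without a gap admits no such saving.

We have not shown that this exponent is optimal for overload detection when a gap is present, and we do not know whether a deterministic algorithm can attain it. The polynomial factors have not been optimized, and the algorithm has not been evaluated experimentally.
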